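# The GmGM Eigenvector Theorem Beyond the Kronecker Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the main theorem of GmGM, which states that the maximum likelihood estimates of a Kronecker-sum Gaussian model share eigenvectors with the Gram matrices of the data. For a single data matrix, we prove that these eigenvectors are globally optimal for every positive power of the Kronecker sum, for the Kronecker product, and for an infinite-dimensional family containing both. The result allows additive white noise and any convex spectral penalty. Many of these problems are nonconvex, and the proof rests on a new trace inequality. For arbitrary tensors with shared axes, we determine exactly which models have the property under all spectral penalties. With two or more replicate matrices and nonsingular Gram matrices, we show that it fails almost surely unless the fitted precision matrix is a Kronecker sum.

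## 1 INTRODUCTION

Matrix-valued data often have dependencies along both axes. In a gene expression matrix, for example, genes regulate one another and cells interact. A Gaussian graphical model records conditional dependencies in a precision matrix $\Omega$, but an unrestricted $\Omega$ cannot be learned from one matrix.

Multi-axis models therefore build $\Omega$ from one small matrix per axis. The common constructions are the Kronecker sum, its square, and the Kronecker product. Fitting them usually requires matrix factorizations or products at every iteration.

Andrew, Westhead and Cutillo (2024) removed this cost for the Kronecker sum. They showed that the eigenvectors of the estimate can be read from the data, leaving only the eigenvalues to optimize. We ask which other models permit this.

### 1.1 Notation

We mostly keep their notation. Axis $\ell$ has length $d_\ell\ge2$. Modality $\gamma$ is a tensor $\mathcal D^\gamma$ with distinct axes, and $\ell\in\gamma$ means that $\ell$ is one of them. Replicate samples count as separate modalities. With $\mathrm{mat}_\ell$ denoting the unfolding along $\ell$, the effective Gram matrices are
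$$S_\ell=\sum_{\gamma\mid\ell\in\gamma}\mathrm{mat}_\ell[\mathcal D^\gamma]\,\mathrm{mat}_\ell[\mathcal D^\gamma]^T .$$

Vectorization is rows-first, $A\oplus B=A\otimes I+I\otimes B$, and $\circ$ is the entrywise product. Scalar functions act on symmetric matrices through their eigenvalues. We write $\tau_m(A)$ for the sum of the $m$ smallest eigenvalues of $A$, and $\Pi(\alpha)$ for the convex hull of the permutations of a vector $\alpha$.

## 2 PRIOR WORK

Kalaitzis et al. (2013) introduced the Kronecker-sum model, and Greenewald et al. (2019) extended it to tensors. Theorem 1 of Andrew et al. (2024) shows that the eigenvectors of $S_\ell$ are those of the maximum likelihood estimate, even with shared axes. Their Theorem 2 adds priors. Later work gives a low-rank version (Andrew, Harris et al., 2024) and uses GmGM inside an EM algorithm for multiplicative noise (Andrew et al., 2026). All of these results concern the Kronecker sum.

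The closest result for another model is Theorem 1 of Allen and Tibshirani (2010). For one matrix, the Kronecker product and ridge penalties, they obtain the estimate explicitly from the singular value decomposition (SVD).

The squared Kronecker sum, or Sylvester model, has been fitted by iterating on a pseudolikelihood (Wang et al., 2020). The Kronecker product with white noise has been fitted using repeated eigendecompositions (Stegle et al., 2011). General powers of a Kronecker sum arise as graph Matérn precision matrices (Borovitskiy et al., 2021) on Cartesian product graphs.

### 2.1 Unmet need

The GmGM proof works because the quadratic part of the log-likelihood is linear in the axis matrices. For powers between 1 and 2, convexity and symmetry could replace linearity. Larger powers and additive noise give nonconvex problems, where checking that the SVD yields a stationary point does not establish optimality. We know of no result covering these models, or describing where the eigenvector property ends.

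## 3 OUR CONTRIBUTIONS

Our first contribution is an eigenvector theorem for a single matrix that covers the sum, product, Sylvester and Matérn models, with or without white noise (Theorem 1). The second is the trace inequality behind it (Theorem 2). The third is an exact classification for general multimodal data, together with an almost-sure converse (Theorems 3 and 4). Proofs are in the supplementary material.

### 3.1 The model

Fix an open interval $\mathbb I$. Each axis has a symmetric parameter $\Psi_\ell=V_\ell\,\mathrm{diag}[\lambda_\ell]V_\ell^T$ with eigenvalues in $\mathbb I$. Each modality has a positive *structure function* $f^\gamma$, strictly increasing in each argument. The modalities are independent centered Gaussians with precision matrices
$$\Omega^\gamma=\Big(\bigotimes_{\ell\in\gamma}V_\ell\Big)\mathrm{diag}[F^\gamma]\Big(\bigotimes_{\ell\in\gamma}V_\ell\Big)^T,\qquad F^\gamma_i=f^\gamma\big((\lambda_{\ell,i_\ell})_{\ell\in\gamma}\big).$$
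GmGM is the case in which $f^\gamma$ adds its arguments.

A *spectral penalty* is a function $h$ of the eigenvalues, with values in $(-\infty,\infty]$, that is unchanged by permutations within each axis. We minimize $\mathcal L=E+H$, where
$$E=\sum_\gamma\mathrm{vec}[\mathcal D^\gamma]^T\Omega^\gamma\,\mathrm{vec}[\mathcal D^\gamma],\qquad H=h-\sum_\gamma\log\det\Omega^\gamma .$$
Only $E$ depends on the eigenvectors.

An *estimate* is a global minimizer with finite value, so $h=0$ gives maximum likelihood. Parameters are *aligned* if every $\Psi_\ell$ commutes with $S_\ell$, that is, if the two share an eigenbasis.

For a single $d_1\times d_2$ matrix $D$, we study
$$\mathrm{vec}[D]\sim\mathcal N\big(0,\ \varphi(\Psi_1\oplus\Psi_2)^{-1}+\nu I\big),\qquad\nu\ge0. \tag{1}$$
Its structure function is $\varphi_\nu(a+b)$, where $\varphi_\nu=\varphi/(1+\nu\varphi)$.

Call a positive $C^1$ function $\varphi$ on $\mathbb I+\mathbb I$ *admissible* if
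$$\frac1{\varphi'(t)}=\kappa+\int_{[0,\infty)}\frac{\mu(ds)}{\varphi(t)+s}. \tag{2}$$
Here $\kappa\ge0$, $\mu$ is a nonnegative measure with $\int(1+s)^{-1}\mu(ds)<\infty$, and they are not both zero. In other words, the derivative of the inverse of $\varphi$ is a Stieltjes function. Examples include $e^t$ and $t^p$ for every $p\ge1$ (Section 4.1).

### 3.2 The algorithm

**Theorem 1 (Eigenvectors for a single matrix).** *In model (1), let $\varphi$ be admissible, or positive, strictly increasing and concave. Let $h$ be a convex spectral penalty, possibly zero, and let $D=U_1\Sigma U_2^T$ be any full SVD.*

1. *For every $(\Psi_1,\Psi_2)$ there are vectors $a,b$ such that*
$$\mathcal L\big(U_1\mathrm{diag}[a]U_1^T,\ U_2\mathrm{diag}[b]U_2^T\big)\le\mathcal L(\Psi_1,\Psi_2).$$
2. *Every estimate is aligned, except possibly when $\nu=0$ and $\log\varphi$ is affine. In that case, every estimate is still aligned if $h$ is strictly convex.*

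Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $D$, where $r=\min(d_1,d_2)$. By Theorem 1, it suffices to compute one SVD and solve
$$\min_{a,b}\ \sum_{k\le r}\sigma_k^2\,\varphi_\nu(a_k+b_k)-\sum_{i,j}\log\varphi_\nu(a_i+b_j)+h(a,b). \tag{3}$$
This problem has $d_1+d_2$ variables. Apart from the penalty, an evaluation costs $O(d_1d_2)$, as in GmGM. The same SVD serves every $\varphi$, $\nu$ and $h$, so the power and the noise level can be fitted without another factorization.

The key step replaces the Kronecker sum by an ordinary sum.

**Theorem 2 (Trace inequality).** *Let $\varphi$ be admissible. Let $A$ and $B$ be symmetric of sizes $d_1$ and $d_2$, with eigenvalues in $\mathbb I$, and let $X$ be $d_1\times d_2$. There is a symmetric $d_2\times d_2$ matrix $\tilde A$ such that $\tilde A+B$ has eigenvalues in $\mathbb I+\mathbb I$,*
$$\mathrm{tr}\big[X\varphi(\tilde A+B)X^T\big]\le\mathrm{vec}[X]^T\varphi(A\oplus B)\,\mathrm{vec}[X],$$
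*and $\tau_m(\tilde A)\ge\tau_m(A)$ for every $m\le\min(d_1,d_2)$.*

Our construction uses the shorted operators of Anderson (1971). Conditions like (2), which make a derivative operator monotone up to sign, appear in the inequalities for principal submatrices of Audenaert, Hiai and Petz (2010) and Friedland and Gaubert (2013).

### 3.3 Additional Theorems

We now allow any collection of tensors and any spectral penalty, including nonconvex and discontinuous ones. An *isolated matrix* is a two-axis modality that shares neither axis with another modality. A function $f$ is *submodular* if $f(a,b)+f(a',b')\le f(a,b')+f(a',b)$ whenever $a<a'$ and $b<b'$.

**Theorem 3 (Classification).** *For a model as in Section 3.1, the following are equivalent.*

- **(a)** *For every dataset and spectral penalty that have an estimate, some estimate is aligned.*
- **(b)** *For every dataset and all fixed eigenvalues, every minimizer of $E$ is aligned. A minimizer is obtained by pairing the eigenvalues of $\Psi_\ell$, in increasing order, with the eigenvectors of $S_\ell$, in decreasing order of eigenvalue. For an isolated matrix, both bases are taken from one SVD.*
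- **(c)** *Each isolated matrix has a submodular $f^\gamma$. Every other modality has $f^\gamma(z)=c^\gamma+\sum_{\ell\in\gamma}g_\ell(z_\ell)$, with constants $c^\gamma$ and functions $g_\ell$ that do not depend on $\gamma$.*

The implication from (c) to (b) contains the GmGM theorem as the case $g_\ell(z)=z$, $c^\gamma=0$. The converse shows that, for tensors or shared axes, only reparameterized Kronecker sums plus multiples of the identity have the property under every penalty.

For replicated matrices, failure needs no special penalty or dataset.

**Theorem 4 (Replicates).** *Consider $n\ge2$ matrices with the same two axes and the same structure function, where $d_1\le nd_2$ and $d_2\le nd_1$. For Lebesgue-almost every dataset and every spectral penalty, including $h=0$, the precision matrix of any aligned estimate is a Kronecker sum.*

The dimension conditions say that the Gram matrices are generically nonsingular. For the Kronecker product, or a power $p\ne1$, the conclusion forces $\Psi_1$ or $\Psi_2$ to be a multiple of the identity. Thus Theorem 1 cannot be extended even to two samples.

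### 3.4 Convexity and Uniqueness

Admissible functions are convex and log-concave (Lemma 1). For admissible $\varphi$ and $\nu=0$, problem (3) is therefore convex, even when $\mathcal L$ is not. If $h$ is also strictly convex, the proof of Theorem 1 shows that every estimate is diagonal in the chosen SVD bases. There is then at most one estimate.

For example, take $\varphi(t)=t^p$ with $p\ge1$, $\nu=0$, and the Wishart penalty $h=\sum_{\ell,i}(\rho\lambda_{\ell,i}-\rho'\log\lambda_{\ell,i})$ with $\rho,\rho'>0$. The objective in (3) diverges at infinity and at the boundary of the positive orthant. Every data matrix therefore has exactly one estimate.

## 4 RESULTS

### 4.1 Models covered

Theorem 1 applies to each model below, with any amount of white noise. We take $\mathbb I=\mathbb R$ for the Kronecker product and $\mathbb I=(0,\infty)$ otherwise.

| Model | Noise-free precision | $\varphi(t)$ | Verification |
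|---|---|---|---|
| Matérn, $0<p<1$ | $(\Psi_1\oplus\Psi_2)^p$ | $t^p$ | concave |
| Kronecker sum | $\Psi_1\oplus\Psi_2$ | $t$ | $\kappa=1$, $\mu=0$ |
| Sylvester and Matérn, $p>1$ | $(\Psi_1\oplus\Psi_2)^p$ | $t^p$ | $\kappa=0$, $\mu(ds)=\frac{\sin(\pi/p)}{\pi p}s^{1/p-1}ds$ |
| Kronecker product | $A_1\otimes A_2$, with $A_\ell=e^{\Psi_\ell}$ | $e^t$ | $\kappa=0$, $\mu=\delta_0$ |
| Sum plus product | $A_1\oplus A_2+A_1\otimes A_2$, with $A_\ell=e^{\Psi_\ell}-I$ | $e^t-1$ | $\kappa=0$, $\mu=\delta_1$ |

For the Kronecker product, ridge penalties on $A_\ell$ are strictly convex in the eigenvalues of $\Psi_\ell$. This recovers the eigenvector statement of Allen and Tibshirani.

### 4.2 Necessity of the hypotheses

**The exception in Theorem 1 is real.** Take the unpenalized Kronecker product and an invertible $d\times d$ matrix $D$. For fixed $A_2$, the optimum is $A_1=d(DA_2D^T)^{-1}$, and the optimal value does not depend on $A_2$. Some estimates are therefore unaligned, unless $D^TD$ is scalar.

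**Convexity of the penalty cannot be dropped.** For $p>1$, the function $(a+b)^p$ is not submodular, so statement (a) of Theorem 3 fails.

**Convexity and log-concavity of $\varphi$ cannot replace (2).** Let $\varphi(t)=e^t$ for $t\le1$ and $\varphi(t)=et$ for $t\ge1$. This function has both properties. Let $h$ be zero when both spectra lie in $\Pi(-1,1)$, and infinite otherwise. Put $A=\mathrm{diag}[-1,1]$ and $D=e^{-A/2}Oe^{-A/2}$, where $O$ is a rotation. Since $\det D=1$, continuity gives an angle in $(0,\pi/2)$ for which the squared singular values are $e^{\pm1/2}$.

Feasible aligned parameters have $E=e^{1/2}\varphi(-c)+e^{-1/2}\varphi(c)$ for some $c$. This convex function has minimum 2, at $c=1/2$. However, $\Psi_1=\Psi_2=A$ gives $E<\|O\|_F^2=2$, because $\varphi(2)<e^2$. As $H$ is bounded on the feasible set, a large multiple of $D$ has no aligned estimate.

## 5 LIMITATIONS AND FUTURE WORK

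The entrywise L1 penalty is not spectral, so our results do not cover it. Problem (3) can remain nonconvex when $\nu>0$ or $\varphi$ is concave. We have not characterized all $\varphi$ for which Theorem 1 holds. For tensors, our converse uses a penalty that fixes the eigenvalues, and we leave an analogue of Theorem 4 open. We report no experiments.

## 6 CONCLUSION

For one data matrix, a single SVD gives globally optimal eigenvectors for the sum, product, Sylvester and Matérn models, including their noisy versions. For tensors and shared axes, additivity is exactly the condition under which the Gram eigenvectors are optimal for every spectral penalty.

## References

- Allen, G. I. and Tibshirani, R. (2010). Transposable regularized covariance models with an application to missing data imputation. *Ann. Appl. Stat.* 4, 764–790.
- Anderson, W. N. (1971). Shorted operators. *SIAM J. Appl. Math.* 20.
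- Andrew, B., Westhead, D. R. and Cutillo, L. (2024). GmGM: a fast multi-axis Gaussian graphical model. *AISTATS*. arXiv:2211.02920.
- Andrew, B., Harris, E. L., Poulter, J. A., Westhead, D. R. and Cutillo, L. (2024). Making multi-axis Gaussian graphical models scalable to millions of cells. arXiv:2407.19892.
- Andrew, B., Westhead, D. R. and Cutillo, L. (2026). Making multi-axis models robust to multiplicative noise: how, and why? arXiv:2603.26327.
- Audenaert, K., Hiai, F. and Petz, D. (2010). Strongly subadditive functions. *Acta Math. Hungar.* 128.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Borovitskiy, V. et al. (2021). Matérn Gaussian processes on graphs. *AISTATS*.
- Burkard, R. E., Klinz, B. and Rudolf, R. (1996). Perspectives of Monge properties in optimization. *Discrete Appl. Math.* 70.
- Friedland, S. and Gaubert, S. (2013). Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.* 438.
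- Greenewald, K., Zhou, S. and Hero, A. (2019). Tensor graphical lasso (TeraLasso). *JRSS B* 81.
- Kalaitzis, A., Lafferty, J., Lawrence, N. and Zhou, S. (2013). The bigraphical lasso. *ICML*.
- Stegle, O. et al. (2011). Efficient inference in matrix-variate Gaussian models with iid observation noise. *NeurIPS*.
- Wang, Y., Jang, B. and Hero, A. (2020). The Sylvester graphical lasso (SyGlasso). *AISTATS*.

# Supplementary Material

## A PROOFS

### A.1 Preliminaries

We use the following standard facts (see Bhatia, 1997).

- **Ky Fan.** $\tau_m(M)$ is the minimum of $\mathrm{tr}[QM]$ over $0\preceq Q\preceq I$ with $\mathrm{tr}\,Q=m$. A projection attains it.
- **Schur.** The diagonal of a symmetric matrix with eigenvalues $\beta$ lies in $\Pi(\beta)$. Entrywise products of positive semidefinite matrices are positive semidefinite.
- **Mirsky.** $\|X-Z\|_F^2\ge\sum_k(\sigma_k(X)-\sigma_k(Z))^2$.
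- **Trace rearrangement.** For symmetric $S$ and $G$, $\mathrm{tr}[SG]\ge\sum_i\lambda_i^\downarrow(S)\lambda_i^\uparrow(G)$.
- **Daleckii–Krein.** Let $\psi$ and the symmetric path $W(t)$ be $C^1$. In an eigenbasis of $W(t)$, with eigenvalues $w_i$, we have $\frac d{dt}\psi(W)=\big(\psi[w_i,w_j]\big)_{ij}\circ\dot W$. Here $\psi[w,w']$ is the divided difference, and $\psi[w,w]=\psi'(w)$.

For admissible $\varphi$, define $\psi$ on $(0,\infty)$ by $\psi'(w)=\kappa+\int(w+s)^{-1}\mu(ds)$. By (2), the constant of integration can be chosen so that $\psi(\varphi(t))=t$.

**Lemma 1.** *Let $\varphi$ be admissible.*

1. *If $0\prec W\preceq W'$, then $\psi'(W)\succeq\psi'(W')$.*
2. *Every matrix $(\psi[w_i,w_j])_{ij}$ with $w_i>0$ is positive semidefinite.*
3. *Both $\varphi$ and $-\log\varphi_\nu$ are convex. The latter is strictly convex unless $\nu=0$ and $\log\varphi$ is affine.*

*Proof.* Part 1 holds because inversion reverses the order of positive definite matrices. Part 2 follows from
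$$\psi[w,w']=\kappa+\int\!\!\int_0^\infty\frac{dy\,\mu(ds)}{(w+s+y)(w'+s+y)}.$$

By (2), $\varphi$ increases and $1/\varphi'$ is nonincreasing, so $\varphi$ is convex. Also,
$$\frac{\varphi}{\varphi'}=\kappa\varphi+\int\frac{\varphi}{\varphi+s}\,\mu(ds).$$
This is constant if $\kappa=0$ and $\mu$ is concentrated at zero, and strictly increasing otherwise. Hence $-\log\varphi$ is affine or strictly convex. Finally, $-\log\varphi_\nu$ is obtained by applying $y\mapsto\log(e^y+\nu)$ to the strictly monotone function $-\log\varphi$. This map is strictly increasing and convex, and it is strictly convex if $\nu>0$. ∎

### A.2 The trace inequality

*Proof of Theorem 2.* Let $A$ have eigenvalues $\alpha_1\le\dots\le\alpha_{d_1}$ and orthonormal eigenvectors $u_i$. With $x_i=X^Tu_i$,
$$\mathrm{vec}[X]^T\varphi(A\oplus B)\,\mathrm{vec}[X]=\sum_ix_i^T\varphi(\alpha_iI+B)x_i. \tag{4}$$
We construct one matrix that can replace all the $\varphi(\alpha_iI+B)$ in this sum.

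**The construction.** For $t\in[\alpha_1,\alpha_{d_1}]$, put $G(t)=\varphi'(tI+B)\succ0$. Let $P(t)$ project orthogonally onto the orthogonal complement of
$$\mathrm{span}\{G(t)^{1/2}x_i:\alpha_i\le t\}.$$
Between consecutive eigenvalues of $A$, this span has constant dimension and $P$ is continuous. Define
$$W(t)=\varphi(\alpha_1I+B)+\int_{\alpha_1}^tG(y)^{1/2}P(y)G(y)^{1/2}\,dy,\qquad \tilde A=\psi(W(\alpha_{d_1}))-B.$$
Since $0\preceq\dot W\preceq G$,
$$\varphi(\alpha_1I+B)\preceq W(t)\preceq\varphi(tI+B). \tag{5}$$
In particular, the eigenvalues of $W(t)$ lie in the range of $\varphi$. Thus $\tilde A+B$ has eigenvalues in $\mathbb I+\mathbb I$, and $\varphi(\tilde A+B)=W(\alpha_{d_1})$.

**The trace bound.** For $t\ge\alpha_i$ we have $P(t)G(t)^{1/2}x_i=0$, so $\dot W(t)x_i=0$. By (5),
$$x_i^TW(\alpha_{d_1})x_i=x_i^TW(\alpha_i)x_i\le x_i^T\varphi(\alpha_iI+B)x_i .$$
Summing over $i$ and using (4) gives the trace inequality.

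**The eigenvalue bound.** Fix $m\le\min(d_1,d_2)$ and a time $t$ that is not an eigenvalue of $A$. Let $k(t)=\#\{i:\alpha_i\le t\}$. Lemma 1 and (5) give
$$\psi'(W)\succeq\psi'(\varphi(tI+B))=G^{-1}.$$
Set $N=\psi'(W)^{1/2}G^{1/2}P$. Then
$$N^TN\succeq P,\qquad NN^T=\psi'(W)^{1/2}\,\dot W\,\psi'(W)^{1/2}.$$
The projection $P$ has at most $k(t)$ zero eigenvalues. Hence
$$\tau_m(NN^T)=\tau_m(N^TN)\ge(m-k(t))_+ . \tag{6}$$

In an eigenbasis of $W(t)$, the Daleckii–Krein formula reads
$$\frac d{dt}\psi(W)=C\circ(NN^T),\qquad C_{ij}=\frac{\psi[w_i,w_j]}{\sqrt{\psi'(w_i)\psi'(w_j)}}.$$
By Lemma 1, $C$ is positive semidefinite with unit diagonal.

Let $Q$ be any fixed orthogonal projection of rank $m$. Both $C\circ Q$ and $I-C\circ Q=C\circ(I-Q)$ are positive semidefinite, and $\mathrm{tr}[C\circ Q]=m$. Ky Fan's principle and (6) yield
$$\frac d{dt}\mathrm{tr}[Q\psi(W)]=\mathrm{tr}\big[(C\circ Q)NN^T\big]\ge(m-k(t))_+=\#\{i\le m:\alpha_i>t\}.$$
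Now integrate, using $\psi(W(\alpha_1))=\alpha_1I+B$:
$$\mathrm{tr}[Q\tilde A]\ge m\alpha_1+\sum_{i\le m}(\alpha_i-\alpha_1)=\tau_m(A).$$
Minimizing over $Q$ finishes the proof. ∎

### A.3 Eigenvectors for a single matrix

Let $\alpha$ and $\beta$ list the eigenvalues of $\Psi_1$ and $\Psi_2$ in increasing order, and put $\Omega=\varphi(\Psi_1\oplus\Psi_2)$.

**Lemma 2.** *Let $\varphi$ be admissible. Let $Z$ have singular values $z_1\ge\dots\ge z_r$ and a corresponding full basis of right singular vectors $v_j$. Put $b_j=v_j^T\Psi_2v_j$. Then $b\in\Pi(\beta)$, and some $a\in\Pi(\alpha)$ satisfies*
$$\sum_{k\le r}z_k^2\,\varphi(a_k+b_k)\le\mathrm{vec}[Z]^T\Omega\,\mathrm{vec}[Z].$$

*Proof.* The first claim is Schur's theorem. Apply Theorem 2 to $(\Psi_1,\Psi_2,Z)$, and put $c_k=v_k^T\tilde Av_k$ for $k\le r$. Jensen's inequality gives
$$\mathrm{vec}[Z]^T\Omega\,\mathrm{vec}[Z]\ge\sum_kz_k^2\,v_k^T\varphi(\tilde A+\Psi_2)v_k\ge\sum_kz_k^2\,\varphi(c_k+b_k).$$

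By Ky Fan's principle, any $m$ entries of $c$ sum to at least $\alpha_1+\dots+\alpha_m$. Summation by parts gives $w\cdot c\ge\sum_kw_k^\downarrow\alpha_k$ for every $w\ge0$. The right side is the minimum of $w\cdot x$ over the closed convex set $\Pi(\alpha_1,\dots,\alpha_r)+[0,\infty)^r$. By separation, $c$ belongs to this set.

We can therefore choose $(a_1,\dots,a_r)\in\Pi(\alpha_1,\dots,\alpha_r)$ with $a_k\le c_k$. Set $a_k=\alpha_k$ for $k>r$, and use that $\varphi$ increases. ∎

*Proof of Theorem 1.* If $\varphi$ is concave, so is $\varphi_\nu$. Then $\varphi_\nu(a+b)$ is submodular, and both claims follow from Theorem 3, which is proved independently below.

Now let $\varphi$ be admissible. Define $Z$ by $\mathrm{vec}[Z]=(I+\nu\Omega)^{-1}\mathrm{vec}[D]$. Fix an SVD of $Z$, and take $a,b$ from Lemma 2. For $\nu>0$,
$$
\begin{aligned}
E(\Psi_1,\Psi_2)&=\mathrm{vec}[Z]^T\Omega\,\mathrm{vec}[Z]+\nu^{-1}\|D-Z\|_F^2\\
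&\ge\sum_{k\le r}\Big(z_k^2\,\varphi(a_k+b_k)+\nu^{-1}(\sigma_k-z_k)^2\Big)\\
&\ge\sum_{k\le r}\sigma_k^2\,\varphi_\nu(a_k+b_k).
\end{aligned}
$$
The equality can be checked in an eigenbasis of $\Omega$. The second line uses Lemma 2 and Mirsky's inequality. The third minimizes each summand over $z_k$. For $\nu=0$ we have $Z=D$, and the final bound is Lemma 2 itself.

The last sum is $E$ evaluated at $(U_1\mathrm{diag}[a]U_1^T,\,U_2\mathrm{diag}[b]U_2^T)$. By Lemma 1, $H$ is convex. It is also invariant under permutations within each axis, so
$$H(a,b)\le H(\alpha,b)\le H(\alpha,\beta). \tag{7}$$
This proves part 1.

For part 2, let $(\Psi_1,\Psi_2)$ be an estimate. Then equality holds throughout (7). Under the stated hypotheses, $H(\alpha,\cdot)$ is strictly convex, so $b$ is a permutation of $\beta$. Consequently $\sum_jb_j^2=\|\Psi_2\|_F^2$, which means that $\Psi_2$ is diagonal in the right singular basis of $Z$.

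The same argument applied to $Z^T$ makes $\Psi_1$ diagonal in the left singular basis. Since $\mathrm{vec}[D]=(I+\nu\Omega)\mathrm{vec}[Z]$, the matrix $D$ is also diagonal in these bases. The estimate is therefore aligned. ∎

### A.4 The classification

Let $Y^\gamma$ be $\mathcal D^\gamma$ written in the bases $V_\ell$, so that $E=\sum_{\gamma,i}F^\gamma_i(Y^\gamma_i)^2$. Rotating columns $i$ and $i'$ of $V_\ell$ leaves $H$ unchanged. Differentiating in the angle shows that every estimate satisfies
$$\sum_{\gamma\mid\ell\in\gamma}\ \sum_j\big(F^\gamma_{i'j}-F^\gamma_{ij}\big)Y^\gamma_{ij}Y^\gamma_{i'j}=0, \tag{8}$$
where $j$ indexes the remaining axes of $\gamma$.

*Proof of Theorem 3.*

**(c) implies (b).** The modalities that are not isolated matrices contribute a constant plus $\sum_\ell\mathrm{tr}[S_\ell\,g_\ell(\Psi_\ell)]$, summed over their axes. Each $g_\ell$ is strictly increasing, so trace rearrangement gives the stated minimizer. At any minimizer, stationarity under rotations says that $S_\ell$ commutes with $g_\ell(\Psi_\ell)$. As $g_\ell$ is injective, $S_\ell$ commutes with $\Psi_\ell$.

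Each isolated matrix can be treated separately. Order both spectra increasingly, and put
$$J_{kl}=F_{kl}-F_{k+1,l}-F_{k,l+1}+F_{k+1,l+1}\le0.$$
The usual decomposition of a Monge array (see Burkard et al., 1996) is the telescoping identity
$$F_{ij}=F_{i,d_2}+F_{d_1,j}-F_{d_1,d_2}+\sum_{i\le k<d_1}\ \sum_{j\le l<d_2}J_{kl}.$$
The contribution to $E$ is thus an additive term of the kind just treated, plus
$$\sum_{k,l}J_{kl}\sum_{i\le k,\,j\le l}Y_{ij}^2.$$
Ky Fan's principle, applied to $-YY^T$ and $-Y^TY$, bounds the inner sum by $\sum_{i\le\min(k,l)}\sigma_i^2$. The SVD attains all these bounds and also minimizes the additive term. Every minimizer must then minimize the additive term, and so is aligned.

**(b) implies (a).** An estimate minimizes $E$ for its own eigenvalues.

**(a) implies (c).** Fix any $a_\ell<a'_\ell$ in $\mathbb I$. Let $h$ be zero when each $\Psi_\ell$ has spectrum $(a_\ell,a'_\ell,\dots,a'_\ell)$, and infinite otherwise. Then
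$$\Psi_\ell=a'_\ell I-(a'_\ell-a_\ell)u_\ell u_\ell^T$$
for unit vectors $u_\ell$, and estimates exist by compactness. For the rest of this proof, number coordinates from 0.

*Test datasets.* We use datasets with a large parameter $M$. A set of modalities covering all axes has $M$ in position $(0,\dots,0)$. All other entries stay bounded, and every $S_\ell$ is diagonal.

As $M\to\infty$, $E/M^2$ converges uniformly to the sum of the first diagonal entries of the corresponding $\Omega^\gamma$. The smallest eigenvalue of $\Omega^\gamma$ is simple, with eigenvector $\bigotimes_{\ell\in\gamma} u_\ell$. The limit is therefore minimized only when every $u_\ell=\pm e_0$, and estimates approach these points.

For large $M$, $e_0$ spans an eigenspace of $S_\ell$, and all other eigenvectors are orthogonal to it. In an aligned estimate $u_\ell$ is an eigenvector of $S_\ell$, so $u_\ell=\pm e_0$ exactly. By (a), equation (8) thus holds with $Y^\gamma=\mathcal D^\gamma$.

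*Additivity.* Fix $\ell$, and write $\delta^\gamma(z)=f^\gamma(a'_\ell,z)-f^\gamma(a_\ell,z)$, where $z$ lists the other arguments. In the positions below, the $\ell$ index comes first. Unless stated otherwise, entries at the origin are $M$ and all others are zero. Each test has diagonal Gram matrices, and we apply (8) with $(i,i')=(0,1)$.

1. Suppose distinct $\gamma,\gamma'$ contain $\ell$. At position $(1,\mathbf0)$, put $1$ in $\gamma$ and $-1$ in $\gamma'$. This gives $\delta^\gamma(a)=\delta^{\gamma'}(a)$.
2. Suppose $\gamma\ni\ell$ has at least three axes. In $\gamma$, put $-1/M$ at $(1,\mathbf0)$, and $1$ at both $(0,\mathbf1)$ and $(1,\mathbf1)$. This gives $\delta^\gamma(a')=\delta^\gamma(a)$.
3. Suppose $\gamma\ni\ell$ has two axes, both belonging to another modality $\gamma'$. Set the origin entry of $\gamma$ to zero. Put $-1/M$ at $(1,\mathbf0)$ in $\gamma'$, and $1$ at both $(0,1)$ and $(1,1)$ in $\gamma$. Together with test 1, this gives $\delta^\gamma(a')=\delta^{\gamma'}(a)=\delta^\gamma(a)$.

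The values $a<a'$ were arbitrary, and any two points of an open box have a common strict upper bound. Hence $\delta^\gamma$ is constant in cases 2 and 3.

Now suppose a matrix $\gamma$ shares $\ell$ with a modality that lacks its other axis. Test 1 shows that $\delta^\gamma$ does not depend on that other axis, so it is again constant. Every modality that is not an isolated matrix is therefore additive. By test 1, the summands for a given axis agree across modalities up to constants.

*Submodularity.* Consider an isolated matrix, and set all other data to zero. Write $F_{ij}$, for $i,j\in\{0,1\}$, for the four values of its structure function. Put
$$\eta_1=F_{11}-F_{01},\qquad\eta_2=F_{11}-F_{10},\qquad J=F_{00}-F_{01}-F_{10}+F_{11}.$$
Suppose $J>0$. Strict monotonicity gives $\eta_1,\eta_2>J$, and by symmetry we may assume $\eta_1\ge\eta_2$. Minimizing $E$ amounts to maximizing
$$\Gamma(u,v)=\eta_1\|D^Tu\|^2+\eta_2\|Dv\|^2-J(u^TDv)^2$$
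over unit vectors. Take $D=e_0e_0^T+\sigma e_1e_1^T$ with $\sigma^2=1-J/\eta_2\in(0,1)$.

If the parameters are aligned, each of $u,v$ is $\pm e_0$, $\pm e_1$, or orthogonal to both. Checking these cases gives $\Gamma\le\eta_1+\eta_2-J$. The same value is attained at $u=e_0$, $v=(e_0+e_1)/\sqrt2$. At that point, rotating $u$ toward $e_1$ changes $\Gamma$ at rate $-J\sigma\ne0$. So no aligned parameters are optimal, contradicting (a). Hence $J\le0$. ∎

### A.5 Replicates

Let $X^1,\dots,X^n$ be the data matrices, and let $\mathcal G$ be the set of datasets for which both Gram matrices have simple spectra. On $\mathcal G$, take Gram eigenbases $U,V$, and put $Y^\gamma=U^TX^\gamma V$. Define vectors
$$p_{ii'}=\Big(\sum_\gamma Y^\gamma_{ij}Y^\gamma_{i'j}\Big)_j,\qquad q_{jj'}=\Big(\sum_\gamma Y^\gamma_{ij}Y^\gamma_{ij'}\Big)_i .$$
For distinct indices their entries sum to zero. The matrices
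$$(e_i-e_{i'})p_{ii'}^T\quad(i<i'),\qquad q_{jj'}(e_j-e_{j'})^T\quad(j<j') \tag{9}$$
therefore lie in the space $\mathcal Z$ of matrices with zero row and column sums.

**Lemma 3.** *Let $n\ge2$, $1\le d_1\le nd_2$ and $1\le d_2\le nd_1$. Almost every dataset lies in $\mathcal G$ and is such that the matrices (9) span $\mathcal Z$.*

*Proof.* **One example suffices.** Among $k\times m$ matrices with $k\le m$, those with a repeated singular value have codimension at least two. Indeed, a repetition removes one singular value parameter from the SVD and makes one rotation redundant. Applying this to both unfoldings shows that $\mathcal G$ is the complement of an algebraic set of codimension at least two. It is therefore connected and has full measure.

Arrange the matrices (9) as columns, and sum the squares of all minors of order $\dim\mathcal Z$. The result does not depend on the signs or order of the eigenvectors, so it is a real-analytic function on $\mathcal G$. It suffices to find one point where it is nonzero.

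We use induction on $d_1+d_2$. If either dimension is 1, then $\mathcal Z=0$. Otherwise assume $d_1\ge d_2\ge2$. The induction hypothesis applies to the shape $(d_1-1)\times d_2$.

**Choosing an extra row.** We claim that all datasets in some nonempty open set of this smaller shape admit vectors $y^\gamma\in\mathbb R^{d_2}$ with
$$\sum_\gamma X^\gamma y^\gamma=0,\qquad \mathrm{rank}\,R=d_2-1,\quad\text{where }R=\sum_\gamma X^\gamma V\,\mathrm{diag}[V^Ty^\gamma]. \tag{10}$$
The first condition implies $R\mathbf1=0$, so only the lower bound on the rank needs checking.

Take $X^1$ with kernel spanned by $\mathbf1$. Take a diagonal $\Delta$ with distinct entries, shifted by a multiple of $I$ so that $\Delta-(X^1)^TX^1$ is positive semidefinite and singular. Its rank is at most $d_1-1$, so it equals $(X^2)^TX^2$ for some $X^2$ of the required shape. Set $y^1=\mathbf1$, and set the remaining matrices and vectors to zero. Then $S_2=\Delta$, $V=I$ and $R=X^1$, so (10) holds.

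Write $y$ for the concatenation of the $y^\gamma$. Because $d_1-1\le nd_2-1$, we can perturb the rows of $[X^1,\dots,X^n]$ slightly within $y^\perp$ to make them independent. All nearby datasets then have a nearby null vector and a nearby eigenbasis $V$, and the rank bound persists. This proves the claim. Within this open set, choose a dataset satisfying the conclusion of the induction hypothesis.

**Adding the row.** Append $\varepsilon(y^\gamma)^T$ to each $X^\gamma$. The first Gram matrix gains a separate diagonal entry $\varepsilon^2\|y\|^2$, and the second changes by $O(\varepsilon^2)$. The new dataset lies in $\mathcal G$ for small $\varepsilon\ne0$.

As $\varepsilon\to0$, the old matrices in (9) converge to their former values with a zero row appended. These limits span the elements of $\mathcal Z$ whose last row is zero. The new matrices, divided by $\varepsilon$, converge to $(e_i-e_{d_1})$ times the $i$th row of $U^TR$. By (10), those rows span $\mathbf1^\perp$. The limits together span $\mathcal Z$, so the matrices (9) do as well for small $\varepsilon\ne0$. ∎

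*Proof of Theorem 4.* Take a dataset as in Lemma 3. Since the Gram spectra are simple, an aligned estimate is diagonal in the bases $U,V$. Equation (8) says that its array $F$ is orthogonal to every matrix in (9), and hence to $\mathcal Z$. Thus $F_{ij}=g_i+g'_j$ for some vectors $g,g'$, and
$$\Omega=U\,\mathrm{diag}[g]\,U^T\oplus V\,\mathrm{diag}[g']\,V^T .\qquad ∎$$
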